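# When Must a Monitor Scan Its Stored Traces? Conditional Runtime Dichotomies for Two-Quantifier HyperLTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential monitor for a HyperLTL formula $\forall\pi.\forall\pi'.\,\psi$ relates each new trace to the $N$ traces seen before. We determine when it can avoid scanning them. We first consider monitors that report a conflict for every incoming trace that has one, and bodies $\psi$ in which next, eventually and globally nest freely while until occurs only outermost. If the violations of $\psi$ contain a pattern that we call a gadget, then the Strong Exponential Time Hypothesis (SETH) excludes worst-case time $O(N^{1-\varepsilon})$ per trace, even for traces of length $n=O(\log N)$. Otherwise, for every $\varepsilon>0$, there is a deterministic monitor that takes time $O(2^{\varepsilon n})$ per trace, independently of $N$, and returns observed witnesses. For two families of policies, the dichotomy also holds for monitors that stop at the first violation. For arbitrary LTL bodies, we show that counting the conflicts of a new trace either takes time polynomial in $n$ alone or is subject to the same conditional lower bound. Deciding whether a gadget exists is PSPACE-complete.

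## 1 Introduction

HyperLTL [5] specifies relations between executions. In the sequential model of Finkbeiner, Hahn, Stenger and Tentrup [1], executions arrive one at a time. With two trace quantifiers, the naive monitor spends time $O(Nn)$ on a trace of length $n$ after it has seen $N$ traces. The authors of [1] reduce this cost with a specification analysis, a trace analysis, and tries. We ask how far any such optimization can go.

Consider three policies over an input $i$ and an output $o$:

$$\forall\pi.\forall\pi'.\ \mathsf G(i_\pi\leftrightarrow i_{\pi'})\rightarrow\mathsf G(o_\pi\leftrightarrow o_{\pi'})\tag{1}$$
$$\forall\pi.\forall\pi'.\ \mathsf G(i_\pi\rightarrow\mathsf X\,o_{\pi'})\tag{2}$$
$$\forall\pi.\forall\pi'.\ \mathsf G(i_\pi\rightarrow i_{\pi'})\rightarrow\mathsf G(o_\pi\rightarrow o_{\pi'})\tag{3}$$

Determinism (1) can be monitored with a dictionary. For visibility (2), a few flags per position suffice. Monotonicity (3) requires a search for a stored input that is contained in the new one, which is a hard problem. We show that, in a large fragment, this is the only source of hardness.

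*Reporting conflicts.* A *gadget* consists of four short words and a context that encode bit vectors as traces, such that two traces conflict exactly if their vectors are disjoint. Under SETH, a gadget rules out worst-case time $O(N^{1-\varepsilon})$ per trace (Theorem 1).

Our main result is the converse for *shallow* bodies, in which until occurs only outermost. Every two-quantifier formula displayed in [1] is shallow. A shallow body without a gadget can be monitored in time $O(2^{\varepsilon n})$ per trace, for every $\varepsilon>0$ (Theorem 3). For traces of logarithmic length, this is an arbitrarily small power of $N$.

*Counting conflicts.* For an arbitrary body $\psi$, if neither $\psi$ nor $\neg\psi$ has a gadget, then conflicts can be found and counted in time $n^{O(1)}$ per trace (Theorem 4). This covers observational determinism and Hamming-distance policies. For every other body, counting is hard under SETH.

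*Specification analysis.* The existence of a gadget is PSPACE-complete (Theorem 2). Both classifications can therefore be computed before monitoring starts.

*Structure of this article.* Section 2 defines monitors and gadgets. Section 3 contains the lower bound and the specification analysis. Section 4 constructs the monitor for shallow bodies, and Section 5 treats counting. Section 6 concludes.

*Related work.* The closest work is [1] and its successors on prefix trees [2] and constraint-based monitoring [3]. They demonstrate speedups on benchmarks, but do not characterize the formulas that admit one. Bonakdarpour and Finkbeiner [4] classify the checking of trace logs by complexity classes, which do not separate linear from quadratic total time. Gupta et al. [6] monitor robustness by nearest-neighbor search.

The hardness of finding disjoint vectors is due to Williams [7]. See [8] for recent data structures and [9] for a gadget-based classification of coordinatewise problems. Embeddings of disjointness also govern the communication complexity of regular languages [10, 11], which concerns a single pair of words.

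Like Indyk's structure for the maximum norm [12], our monitor partitions the stored set in a data-dependent way. Its analysis borrows the absorption property of two-variable logic [13], the idea of passing to concentrated components of a measure [14], and the entropic form of hypercontractivity [15]. The induction in Section 5 is modeled on Schützenberger's [16].

## 2 Sequential Monitoring of HyperLTL

Let $\Sigma=2^{AP}$ and $\Gamma=\Sigma\times\Sigma$. We identify a word over $\Gamma$ with a pair of traces of equal length. Logarithms are natural.

### 2.1 Formulas and Monitors

A *body* $\psi$ is an LTL formula over the atoms $a_\pi$ and $a_{\pi'}$. It is *shallow* if it is a Boolean combination of formulas $\alpha$ and $\alpha\,\mathsf U\,\beta$, where $\alpha$ and $\beta$ use only Boolean connectives, $\mathsf X$ and $\mathsf F$. This includes $\mathsf G$ anywhere and $\mathsf W$ outermost.

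As in the finite trace semantics of [1], a trace is read as $\emptyset$ after its end. We write $V_\psi\subseteq\Gamma^*$, or $V$, for the set of pairs that violate $\psi$. Its syntactic monoid is finite and aperiodic.

A monitor receives traces $t_1,t_2,\dots\in\Sigma^n$. The length $n$ is known, and shorter traces are padded. We distinguish three tasks.

- A *reporting* monitor outputs, after $t_j$, an earlier trace $t_i$ with $(t_i,t_j)\in V$, or states that there is none. It does the same for $(t_j,t_i)$.
- A *counting* monitor outputs, for each of the two orders, the number of such indices $i$.
- A *stopping* monitor halts with a witness at the first $j$ for which $\{t_1,\dots,t_j\}$ violates $\forall\pi.\forall\pi'.\,\psi$.

A reporting monitor yields a stopping monitor, since $(t_j,t_j)$ can be checked in linear time. The body is fixed and monitors are deterministic. Time is worst-case time per trace on a word RAM.

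### 2.2 Gadgets

**Definition 1.** A *gadget* for $\psi$ consists of words $w^-,w^+\in\Gamma^*$ and words $a_0,a_1,b_0,b_1\in\Sigma^+$ of equal length with the following property. Writing $g_{ij}=(a_i,b_j)$, for all $d\ge1$ and $x,y\in\{0,1\}^d$,
$$w^-g_{x_1y_1}\cdots g_{x_dy_d}w^+\in V_\psi\iff x_sy_s=0\text{ for all }s.$$
The two traces on the left depend only on $x$ and on $y$, respectively. We call them $u_x$ and $v_y$.

**Lemma 1.** *Given a morphism from $\Gamma^*$ to a finite aperiodic monoid, any gadget can be replaced by one in which $g_{00},g_{01},g_{10}$ map to one idempotent $e$, and $g_{11}$ maps to an idempotent $f$ with $ef=fe=f$.*

*Proof.* Let $S$ be the semigroup generated by the images of $g_{00},g_{01},g_{10}$. Choose a product $p$ of these words whose image $e$ lies in the minimal ideal of $S$. Then $eSe$ is a group that contains $e$, so it equals $\{e\}$. Replace each $g_{ij}$ by $(pg_{ij}p)^r$, where $r$ is such that all $r$-th powers in the monoid are idempotent. ∎

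Apply the lemma to a product of syntactic monoids. It follows that if a Boolean combination of bodies has a gadget, then one of these bodies or its negation has one.

**Example 1.** Policy (3) has a gadget. Take $w^-=(\{o\},\emptyset)$, an empty $w^+$, $a_0=b_1=\emptyset$, and $a_1=b_0=\{i\}$.

The body $\mathsf G(i_\pi\leftrightarrow i_{\pi'})$ has no gadget, and neither does its negation. If $g_{00},g_{01},g_{10}$ contain no mismatch, then neither does $g_{11}$. If one of them contains a mismatch, then starting with enough copies of it fixes the verdict. The same argument applies to "at most $r$ mismatches" and to $(o_\pi\leftrightarrow o_{\pi'})\,\mathsf W\,\neg(i_\pi\leftrightarrow i_{\pi'})$. Hence no Boolean combination of such bodies has a gadget.

## 3 Lower Bound and Specification Analysis

We use SETH only through the following consequence [7]. For every $\varepsilon>0$ there is a $c$ such that no algorithm decides in time $O(N^{2-\varepsilon})$ whether two lists of $N$ bit vectors of dimension $c\log N$ contain a disjoint pair.

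**Theorem 1.** *Assume SETH and let $0<\varepsilon<1$. If $\psi$ has a gadget, there is a $c$ such that no reporting monitor takes time $O(N^{1-\varepsilon})$ per trace on $N$ traces of length $c\log N$. If $\psi$ or $\neg\psi$ has a gadget, the same holds for counting monitors.*

*Proof.* Feed the monitor $u_x$ for every $x$ in the first list. For each $y$ in the second list, feed it $v_y$, read the answer, and undo its memory writes. The answer tells whether some $x$ is disjoint from $y$. If the gadget is for $\neg\psi$, subtract the count from $N$. The total time is $O(N^{2-\varepsilon})$. ∎

**Theorem 2.** *Given a body $\psi$, deciding whether it has a gadget is PSPACE-complete. Hardness holds for shallow bodies.*

*Proof.* The set of subformulas that hold at a position is determined by the letter there and by the set for the next position. This defines a deterministic automaton that reads from right to left, starting from the subformulas that hold on the padding. Its states have polynomial size, and its transition monoid on the reachable states is aperiodic.

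By Lemma 1, a gadget exists if and only if there are words as in Definition 1 and states $p,q$ such that:

- $w^+$ leads to $p$;
- $g_{00},g_{01},g_{10}$ fix both $p$ and $q$, and $g_{11}$ sends both to $q$;
- $w^-$ leads from $p$ to a state without $\psi$, and from $q$ to a state with $\psi$.

We guess $p$ and $q$. We then guess the words letter by letter, with $a_0,a_1,b_0,b_1$ in parallel, storing a constant number of states. Savitch's theorem gives membership in PSPACE.

For hardness, let $\theta$ use $\mathsf X,\mathsf F,\mathsf G$ to describe an accepting computation of a polynomial-space machine, as in [17], followed by empty letters. Let $a$ be a fresh proposition, and consider $\theta_\pi\rightarrow\mathsf F(a_\pi\wedge a_{\pi'})$. If the machine rejects, this body has no violations and hence no gadget. If it accepts, take its computation on both traces as $w^-$, an empty $w^+$, $a_0=b_0=\emptyset$, and $a_1=b_1=\{a\}$. ∎

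## 4 Monitoring Shallow Bodies Without Gadgets

Throughout this section, $\psi$ is shallow and has no gadget.

The monitor cuts traces into blocks. For each block, it maintains a set of letters that can still occur between a stored trace and the new one. In each step, it inspects a constant number of blocks. It then either finds a stored trace that is a witness if any comparable trace is, or splits the stored set at small cost so that one more letter is excluded. The splitting step, Lemma 6, is the main part of the proof.

### 4.1 Rich Words

We first push all $\mathsf X$ operators down to the atoms. Let $s$ be their maximal nesting depth. Replace each letter of a trace by the *window* that consists of this letter and the next $s$. For the rest of this section, $\Sigma$ is the alphabet of windows and $\Gamma=\Sigma^2$. The resulting $\mathsf X$-free formula defines $V$ on all of $\Gamma^*$.

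A word is *valid* if consecutive windows overlap correctly. It is an *encoding* if it comes from a trace or a pair of traces. This only adds a condition on its last letter. We write $w\equiv w'$ if exchanging $w$ and $w'$ in any context preserves membership in $V$.

Let $k=2|\psi|+2$. For $C\subseteq\Gamma$, a word is *$C$-rich* if it is a product of $k$ factors, each of which has exactly $C$ as its set of letters.

**Lemma 2.** *If $p$ and $q$ are $C$-rich and $w\in C^*$, then $pwq\equiv pq$ and $pwp\equiv p$.*

*Proof.* We prove the first claim using only $k/2$ factors in each of $p$ and $q$. The second claim then follows by halving $p$.

The set of true $\mathsf F$-subformulas grows from right to left. It therefore keeps one value $\Phi$ while some factor of $q$ is read. So no letter of $C$ changes $\Phi$, and the set stays $\Phi$ from this factor back to the start of $p$.

Consequently, outside of $w$, the truth values of the $\mathsf U$-free subformulas do not depend on $w$. At a position in $w$, they are the same as at a position of $p$ with the same letter. An outermost $\alpha\,\mathsf U\,\beta$ is decided by the first position that satisfies $\neg\alpha\vee\beta$, and this position cannot lie in $w$. ∎

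Given a sequence of nonempty sets $E_j\subseteq\Gamma$ and an interval $I$ of indices, let $E(I)=\bigcup_{j\in I}E_j$.

**Lemma 3.** *Every such sequence has $O(1)$ disjoint intervals, called cores, that cover all but $O(1)$ indices and have the following property. Each core $I$ has an adjacent interval on either side, called a flank, such that*

1. *each flank consists of $k+1$ intervals $J$ with $E(J)=E(I)$, and*
2. *every core $I'$ that meets a flank of $I$ has $E(I')\subsetneq E(I)$.*

*The constants depend only on $k$ and $|\Gamma|$.*

*Proof.* We use induction on the union $E$ of all sets. Starting from the left, repeatedly cut off a shortest interval with union $E$. Without the index that was added last, such an interval has a smaller union.

If we obtain at most $2k+2$ intervals, drop the last index of each. Apply induction to what is left of each interval and to the remainder of the sequence.

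Otherwise, cut off only $k+1$ intervals from the left and, symmetrically, $k+1$ from the right. The middle still has union $E$ and becomes a core. Apply induction to the $2k+2$ outer intervals, each without the index that was added last. ∎

### 4.2 Crossing Two Pairs

Fix a constant $z$ and a large square $\ell$. A *block* is a valid word of length $\ell$. We consider tuples of a fixed number of blocks, at most $z$, with $m\le z\ell$ positions in total. A *pair* $(a,b)$ consists of two such tuples over $\Sigma$. All asymptotic notation in this and the next subsection refers to $\ell\to\infty$ and is uniform in the sets and distributions involved.

**Definition 2.** For blocks $w,w'$ over $\Gamma$, let $w\sqsubseteq w'$ if they have the same first letter and the same last letter, and $w^-ww^+\in V$ implies $w^-w'w^+\in V$ whenever $w^-ww^+$ is an encoding. Pairs are compared block by block.

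This is a preorder. Its number of classes is bounded independently of $\ell$, because the class of a block is determined by its end letters and its $\equiv$-class.

Cut each block into *segments* of length $\sqrt\ell$. The *signature* of a pair lists, for each segment, the letters that occur in it and the position where each occurs first. There are $e^{o(\ell)}$ signatures. If $(a,b)$ and $(a',b')$ have the same signature, then $(a,b')$ also carries the listed letters at the listed positions.

We write $H$ for entropy, $h$ for binary entropy, and $D$ for relative entropy. For a distribution $P$ on tuples, $\bar P(t,c)$ is the probability of letter $c$ at position $t$. Let $\rho$ be a distribution on pairs with marginals $\rho_X$ and $\rho_Y$.

- Its *span* is $\operatorname{supp}\rho_X\times\operatorname{supp}\rho_Y$.
- We let $Q(\rho)=\|\bar\rho_X\|_2^2+\|\bar\rho_Y\|_2^2$, which lies in $[0,2m]$.
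- The *weight* of a letter $(c_1,c_2)$ on a set $I$ of positions is $\sum_{t\in I}\bar\rho_X(t,c_1)\bar\rho_Y(t,c_2)$.
- We call $\rho$ *$\lambda$-stable* if $\|\bar P-\bar\rho_X\|_2^2\le\lambda D(P\|\rho_X)$ for all $P$, and likewise for $\rho_Y$.

**Lemma 4.** *Let $\rho$ be a distribution on pairs and $\lambda>0$.*

1. *There is a $\lambda$-stable distribution $\rho'$ with $\rho'\le e^{4m/\lambda}\rho$ pointwise.*
2. *If $\rho$ is $\lambda$-stable and $P$ is a distribution on pairs that lack the letter $c$ on $I$, then the weight of $c$ on $I$ under $\rho$ is at most $2\sqrt{m\lambda D(P\|\rho_X\otimes\rho_Y)}$.*
3. *Suppose that all pairs in the support of $\rho$ lack $c$ on $I$, and that $c$ has weight at most $\gamma^2m$ on $I$, where $\gamma\le1/2$. Then there is a function of the pair, of entropy at most $mh(\gamma)$, such that after conditioning on any of its values the whole span lacks $c$ on $I$.*

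*Proof.* (1) Let $\rho'$ maximize $Q(\rho')-\lambda D(\rho'\|\rho)$. It has the same support as $\rho$, because the derivative of $x\log x$ at $0$ is $-\infty$. The first-order condition makes $\rho'/\rho$ proportional to $\exp(\nabla Q(\rho')/\lambda)$, and the entries of $\nabla Q$ lie in $[0,4m]$. This gives the pointwise bound.

Subtracting the tangent at $\rho'$ from the objective gives, for every $P$,
$$\|\bar P_X-\bar\rho'_X\|_2^2+\|\bar P_Y-\bar\rho'_Y\|_2^2\le\lambda D(P\|\rho').$$
For stability, take for $P$ an arbitrary marginal, extended by the conditional distribution of $\rho'$.

(2) Let $c=(c_1,c_2)$ and $(X,Y)\sim P$. Then
$$\sum_{t\in I}\mathbb E\big[\mathbf 1[X_t=c_1]\cdot P(Y_t=c_2\mid X)\big]=0.$$
Replace $P(Y_t=c_2\mid X)$ by $\bar\rho_Y(t,c_2)$, and then $P(X_t=c_1)$ by $\bar\rho_X(t,c_1)$. The result is the weight of $c$. The divergence in the statement is $\Delta=D(P_X\|\rho_X)+\mathbb E\,D(P_{Y|X}\|\rho_Y)$. By stability and Cauchy–Schwarz, each replacement changes the sum by at most $\sqrt{m\lambda\Delta}$.

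(3) For each $t\in I$, record the indicator of the less likely of the events $X_t=c_1$ and $Y_t=c_2$. The minimum of two probabilities is at most their geometric mean. So by Cauchy–Schwarz, the expected number of ones is at most $\gamma m$, and the entropy is at most $mh(\gamma)$.

Let $(a,b)$ and $(a',b')$ in the support have the same record. Suppose that the first event was chosen at $t$; the other case is symmetric. Either $a_t\ne c_1$, or $a'_t=c_1$ and hence $b'_t\ne c_2$. So $(a,b')$ does not have $c$ at $t$. ∎

The next lemma is the only place where the absence of gadgets is used.

**Lemma 5.** *Let $\rho$ be a distribution on pairs, $b^\circ$ a tuple, and $\sigma$ a signature. Suppose that $(a,b)$ and $(a,b^\circ)$ have signature $\sigma$ for all $(a,b)$ in the support of $\rho$. Then two independent samples $(X_1,Y_1)$ and $(X_2,Y_2)$ satisfy $(X_2,Y_2)\sqsubseteq(X_1,Y_2)$ with probability at least $e^{-o(\ell)}$.*

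*Proof.* In each block, apply Lemma 3 to the letter sets $E_j$ that $\sigma$ lists for the segments. With each core $I$ we keep a set $C(I)$, initially $\Gamma$, that contains all letters that the span has on $I$. In particular, $E(I)\subseteq C(I)$.

Put $\lambda=\ell^{1/4}$ and $\gamma=\ell^{-1/8}$. An interval $J$ of segments *supplies* $c$ if $c\in E(J)$ or if $c$ has weight more than $\gamma^2m$ on $J$. We modify $\rho$ in rounds.

1. Condition on the most likely value of $X$ outside the cores. Then make the distribution $\lambda$-stable by Lemma 4(1).
2. Stop if every core $I$ splits into $k$ intervals that each supply all of $C(I)$.
3. Otherwise, take a core $I$ that does not. Cutting greedily divides it into fewer than $k$ single segments and at most $k$ intervals $J$, each of which fails to supply some $c_J\in C(I)$. Condition on the most likely joint value of the functions that Lemma 4(3) gives for these letters. Replace $I$ by the cores that Lemma 3 gives for the intervals $J$. The cores in $J$ receive the set $C(I)\setminus\{c_J\}$.

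The support never grows, and both flank properties are preserved. Each round replaces a core by $O(1)$ cores with smaller sets, so there are $O(1)$ rounds. A round multiplies probabilities by at most $\exp(O(\sqrt\ell+\ell/\lambda+\ell h(\gamma)))=e^{o(\ell)}$. It therefore suffices to prove the claim with probability $1-o(1)$ for the final distribution.

Suppose that $J$ supplies $c$. If $c\in E(J)$, then $(X_1,Y_2)$ always contains $c$ on $J$. Otherwise, apply Lemma 4(2) to the law of $(X_1,Y_2)$ conditioned on the absence of $c$ on $J$. It shows that this absence has probability at most $\exp(-\gamma^4m/(4\lambda))=o(1)$. Thus, with probability $1-o(1)$, the pair $(X_1,Y_2)$ is $C(I)$-rich on every core $I$. Fix such an outcome.

The tuples $X_1$ and $X_2$ agree outside the cores, and in particular at the ends of each block. Place a block of $(X_2,Y_2)$ in a context such that the result is an encoding in $V$. Change $X_2$ to $X_1$ one core at a time, in order of decreasing $|E(I)|$. Every intermediate word is an encoding, because $\sigma$ fixes the first letter of each segment. When $I$ is changed, its flanks still carry $(X_2,Y_2)$, by the second flank property.

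Suppose that changing $I$ takes the word out of $V$. Let $p$ be the word on the left flank, and let $c$ be its first letter. Let $q$ be the word on the right flank, cut off just before an occurrence of $c$ in its last interval. Both are $E(I)$-rich. Let $w^-$ be what precedes $p$, and $w^+$ what follows $q$. Restricting tuples to $I$, define
$$g_{00}=p\,(X_2,b^\circ)\,q,\quad g_{10}=p\,(X_1,b^\circ)\,q,\quad g_{01}=p\,(X_2,Y_2)\,q,\quad g_{11}=p\,(X_1,Y_2)\,q.$$
These words are valid, begin with $c$, and may be followed by $c$. So every product of them, placed between $w^-$ and $w^+$, gives an encoding.

The first three words lie in $E(I)^*$. By Lemma 2, every nonempty product of them is equivalent to $pq$, and hence to $g_{01}$.

Now take a product that contains $g_{11}$, and let $w$ be the restriction of $(X_1,Y_2)$ to $I$. The part before the first copy of $w$ is equivalent to $p$. The part after the last copy is equivalent to $q$. The part from the first copy to the last is equivalent to $w$, since $w$ is $C(I)$-rich and all letters lie in $C(I)$. So the product is equivalent to $g_{11}$.

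We have $w^-g_{01}w^+\in V$ and $w^-g_{11}w^+\notin V$. Replacing each window by its first letter therefore yields a gadget, a contradiction. ∎

### 4.3 Splitting the Stored Set

A *keyed relation* is a union of rectangles $A_i\times B_i$ in which the $A_i$ are pairwise disjoint and the $B_i$ are pairwise disjoint.

Assign a set $C_j\subseteq\Gamma$ to each block $j$ of the tuples. A pair is *full* if each block $j$ contains every letter of $C_j$. A rectangle is *deficient* if, for some $j$ and $c\in C_j$, none of its pairs contains $c$ in block $j$.

**Lemma 6.** *For every $\delta>0$, the following holds for all large squares $\ell$. Let $A$ and $B$ be sets of tuples. Let $\mathcal G\subseteq A\times B$ be upward closed in $A\times B$ under $\sqsubseteq$, and suppose that it contains no full pair. Then $\mathcal G$ is covered by at most $e^{\delta\ell}$ keyed relations, all of whose rectangles are deficient.*

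*Proof.* We argue in four steps.

*Step 1: Walks stay in $\mathcal G$.* Let $W$ be a distribution on $A\times B$. The endpoints of its stationary three-step random walk have the distribution
$$W^{(3)}(a,b)=\sum_{a',b'}\frac{W(a,b')\,W(a',b')\,W(a',b)}{W_Y(b')\,W_X(a')}.$$
We claim that
$$W^{(3)}(\mathcal G)\ge W(\mathcal G)^3\,e^{-o(\ell)}.\tag{4}$$

Restrict $W$ to the heaviest signature class in $\mathcal G$, of mass $p\ge W(\mathcal G)e^{-o(\ell)}$. Repeatedly delete any vertex whose remaining mass is less than $p/4$ times its marginal under $W$. This removes mass at most $p/2$. Let $\nu$ be the rest, normalized. Then $\nu^{(3)}\le32p^{-3}W^{(3)}$ pointwise.

A walk of $\nu$ can be generated as follows. Draw $b^\circ\sim\nu_Y$. Independently for $i=1,2$, draw $X_i$ given $b^\circ$ and then $Y_i$ given $X_i$. The endpoints are $(X_1,Y_2)$. Since $(X_2,Y_2)\in\mathcal G$, Lemma 5 and upward closure give $\nu^{(3)}(\mathcal G)\ge e^{-o(\ell)}$. This proves (4).

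*Step 2: Decomposing into components that mix quickly.* We have $|\mathcal G|\le e^{O(\ell)}$. By greedy covering, it suffices to cover an $e^{-\delta\ell/2}$ fraction of any nonempty subset of $\mathcal G$ with one keyed relation. Let $(X,Y)$ be uniform on the largest signature class of this subset. For a small constant $\eta>0$, consider the function
$$\Psi=H(X\mid Y)+H(Y\mid X)-\eta\big(H(X)+H(Y)\big)+\eta Q$$
on distributions. Write the law of $(X,Y)$ as a finite mixture, with random index $R$, that maximizes the average of $\Psi$ over the components. A maximum exists by continuity and Carathéodory's theorem. Comparison with the trivial mixture bounds the conditional mutual informations:
$$I(R;X\mid Y)+I(R;Y\mid X)=O(\eta\ell).\tag{5}$$

Let $\mu$ be a component, and let $P$ be supported within the support of $\mu$. Splitting a small multiple of $P$ off $\mu$ cannot increase the average. Hence $\Psi(P)$ is at most the value at $P$ of the tangent to $\Psi$ at $\mu$. Written out, this says
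$$(1+\eta)\big(D(P_X\|\mu_X)+D(P_Y\|\mu_Y)\big)+\eta\big(\|\bar P_X-\bar\mu_X\|_2^2+\|\bar P_Y-\bar\mu_Y\|_2^2\big)\le2D(P\|\mu).$$
Thus $\mu$ is $(2/\eta)$-stable. By the chain rule, we also obtain
$$D(P_Y\|\mu_Y)\le(1-\eta)\,D(P_X\|\mu_X)+2\,\mathbb E_P\,D(P_{Y|X}\|\mu_{Y|X}),\tag{6}$$
and the same with $X$ and $Y$ exchanged.

*Step 3: Each component has a rare letter.* Let $d$ be a constant power of three, and let $Z_0,\dots,Z_d$ be the stationary walk of $\mu$. By iterating (4), the pair $(Z_0,Z_d)$ lies in $\mathcal G$ with probability at least $e^{-o(\ell)}$. No pair of $\mathcal G$ is full. So for some $j$ and $c\in C_j$, the pair $(Z_0,Z_d)$ lacks $c$ in block $j$ with probability at least $e^{-o(\ell)}$.

Let $P$ be the law of the walk conditioned on this event. Its divergence from the unconditioned law is $o(\ell)$. Let $\Delta_i$ be the divergence of $P_{Z_i|Z_0}$ from the corresponding marginal of $\mu$, averaged over $Z_0$. Then
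$$\Delta_0=H(P_{Z_0})+D(P_{Z_0}\|\mu_X)=O(\ell).$$
Apply (6) to the law of $(Z_i,Z_{i+1})$ given $Z_0$, and average. By convexity and the chain rule, the last term of (6) is at most twice the divergence of the whole walk. Hence $\Delta_{i+1}\le(1-\eta)\Delta_i+o(\ell)$, and
$$D(P_{Z_0Z_d}\|\mu_X\otimes\mu_Y)=D(P_{Z_0}\|\mu_X)+\Delta_d\le O\big((1-\eta)^d\ell\big)+o(\ell).$$
Choose $d$ such that this is at most $\eta^5m/8$ for large $\ell$. By Lemma 4(2), the letter $c$ has weight at most $\eta^2m$ on block $j$ under $\mu$.

All pairs in the support of $\mu$ share a signature, and some pair in its span lacks $c$ in block $j$. So the signature does not list $c$ there, and no pair in the support contains it there. We may therefore apply Lemma 4(3) to each component and append the resulting value to $R$. Now every component has a deficient span, and the bound in (5) becomes $O(h(\eta)\ell)$.

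*Step 4: Assigning keys.* We use correlated sampling [18]. Finitely many distributions on a finite set can be sampled jointly such that any two of them, $p$ and $q$, agree with probability at least $\frac12\sum_r\min(p(r),q(r))$.

Give each $a$ a key drawn from $\Pr(R=\cdot\mid X=a)$, and each $b$ a key drawn from $\Pr(R=\cdot\mid Y=b)$. Equality of keys is a keyed relation. Each of its rectangles lies in the span of a component and is therefore deficient. The relation contains $(X,Y)$ with probability at least
$$\tfrac12\,\mathbb E\,e^{-\max(i_1,i_2)},\qquad\text{where}\quad i_1=\log\frac{\Pr(R\mid X,Y)}{\Pr(R\mid Y)},\quad i_2=\log\frac{\Pr(R\mid X,Y)}{\Pr(R\mid X)}.$$
The means of $i_1$ and $i_2$ are the two terms of (5). Their negative parts have mean at most $1$, since $\mathbb E\,e^{-i_1}\le1$ and $\mathbb E\,e^{-i_2}\le1$. By Jensen's inequality, some choice of keys covers a fraction $e^{-O(h(\eta)\ell)}$ of the signature class. For small $\eta$, this suffices. ∎

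### 4.4 Monitoring Algorithm

**Theorem 3.** *Given a shallow body without a gadget and $\varepsilon>0$, there is a reporting monitor that takes time $O(2^{\varepsilon n})$ per trace.*

*Proof.* We first build a search tree for a fixed set of encoded traces. Given a query $v$, it finds a stored $u$ with $(u,v)\in V$ if one exists. Pad $n$ to a multiple of a constant $\ell$, and cut all traces into blocks of length $\ell$.

*Nodes.* A node holds a nonempty set $S$ of traces and a set $C_j\subseteq\Gamma$ for each block. We maintain the following invariant: if a query $v$ reaches the node, then for all $u\in S$, block $j$ of $(u,v)$ uses only letters of $C_j$. The root holds all traces and has $C_j=\Gamma$.

Apply Lemma 3 to the sets $C_j$. Let $Z$ contain all indices outside the cores. For each of the $k+1$ intervals of each flank, and each letter in its union, add to $Z$ one index of that interval whose set contains the letter. Then $|Z|\le z$ for a constant $z$ that is independent of $n$ and $\ell$.

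Let $A$ be the projection of $S$ to the blocks in $Z$. Let $B$ be the set of all tuples $b$ such that every pair in $A\times\{b\}$ respects the sets $C_j$. For each $\sqsubseteq$-class $\tau$ of pairs, we do the following.

1. For each $b\in B$, record a *candidate* $u\in S$ such that $(u[Z],b)$ is full and lies above $\tau$, if there is one.
2. Let $B_\tau$ be the set of those $b$ without a candidate. Apply Lemma 6 to $\mathcal G_\tau=\{w\in A\times B_\tau:\tau\sqsubseteq w\}$.
3. For each nonempty rectangle $A'\times B'$ of the cover, create a child with the traces $\{u\in S:u[Z]\in A'\}$. In the child, remove from $C_j$ a letter that the rectangle lacks in block $j$.

A query $v$ checks all candidates recorded for $v[Z]$. It then visits all children with $v[Z]\in B'$. This preserves the invariant.

*Correctness.* Suppose that $v$ reaches a node and that $(u^*,v)\in V$ for some $u^*\in S$. Let $\tau$ be the class of $(u^*[Z],v[Z])$. If $v[Z]\in B_\tau$, then this pair lies in $\mathcal G_\tau$, so $v$ visits a child that contains $u^*$.

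Otherwise, let $u$ be the candidate for $\tau$. In $(u^*,v)$, replace the blocks in $Z$ by those of $(u,v)$. By Definition 2, the word stays in $V$. Next replace the cores, one at a time, by those of $(u,v)$. Throughout, the flanks of a core $I$ are $C(I)$-rich, because the blocks in $Z$ are full. By Lemma 2, the word stays in $V$. The final word is $(u,v)$, so $u$ is a witness.

*Time.* The depth of the tree is at most $|\Gamma|n/\ell$. At each node, a stored trace or a query is passed to at most $Ke^{\delta\ell}$ children, where $K$ bounds the number of classes and does not depend on $\ell$. So it reaches at most
$$O(n)\cdot\exp\Big(|\Gamma|\,n\,\big(\delta+\tfrac{\log K}{\ell}\big)\Big)$$
nodes. Choose $\delta$ and then $\ell$ such that this is $O(2^{\varepsilon n/3})$. The sets $A$ and $B$ have constant size, so covers are found by exhaustive search. All other work at a node is polynomial in $n$ per trace. Construction thus takes time $O(2^{\varepsilon n/2})$ per stored trace, and so does a query.

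*Insertions.* A witness in a union of sets can be found by querying the parts. For such problems, the method of Overmars and van Leeuwen [19] supports insertions in worst-case time $O(\log N)$ times the construction time per element. It slows queries by a factor $O(\log N)$. We discard duplicates with a trie, so $\log N=O(n)$. Finally, exchanging $\pi$ and $\pi'$ preserves the absence of gadgets, so a second structure handles the other order. ∎

Theorems 1 and 3 classify reporting monitors for shallow bodies. For two common forms of policy, they also classify stopping monitors. The first form relates traces with different roles, like the authors and committee members in [1]. The second demands equal outputs on similar inputs.

**Corollary 1.** *Let $\psi$ be shallow, and let $p$ and $o$ be fresh propositions. Consider the body $(p_\pi\wedge\neg p_{\pi'})\rightarrow\psi$ or, if $\psi$ is symmetric, the body $\neg\psi\rightarrow\mathsf G(o_\pi\leftrightarrow o_{\pi'})$. If $\psi$ has no gadget, then for every $\varepsilon>0$ there is a stopping monitor with time $O(2^{\varepsilon n})$ per trace. Otherwise, under SETH, the lower bound of Theorem 1 holds for stopping monitors, even for amortized time.*

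*Proof.* For the upper bound, use the structures of Theorem 3 for $\psi$. Keep one for each initial value of $p$, or one for each position and value of $o$. Query those whose value differs from that of the new trace.

For the lower bound, add $p$, respectively $o$, to the first letter of every $u_x$. Feed the monitor all $u_x$ and all $v_y$. Traces from the same list never conflict, so a violation occurs exactly if some $x$ and $y$ are disjoint. ∎

## 5 Counting Conflicts for Arbitrary Bodies

We return to the original alphabet and allow any body. Let $M$ be the syntactic monoid of $V$, and let $[w]$ be the value of a word $w$ in $M$.

**Lemma 7.** *If neither $\psi$ nor $\neg\psi$ has a gadget, then for every idempotent $e\in M$, the relation $\{w:e[w]e=e\}$ is keyed.*

*Proof.* Otherwise, there are pairs $g_{ij}=(a_i,b_j)$ of which all but $g_{11}$ are in the relation. Let $x=e[g_{11}]e$, and choose $r\ge1$ with $x^r=x^{r+1}$. The idempotent $f=x^r$ differs from $e$, since $f=e$ would give $x=xe=x^{r+1}=e$.

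Surround each $g_{ij}$ by a word of value $e$, and take the $r$-th power. A product of the resulting words has value $f$ if it uses the fourth one, and value $e$ otherwise. A context that distinguishes $e$ from $f$ completes a gadget for $\psi$ or for $\neg\psi$. ∎

We use the following facts about Green's relations in finite aperiodic monoids [20].

- The identity is alone in its $\mathcal J$-class.
- Elements of one $\mathcal J$-class that are $\mathcal R$-comparable are $\mathcal R$-equivalent, and likewise for $\mathcal L$.
- An $\mathcal R$-class and an $\mathcal L$-class share at most one element.
- If a $\mathcal J$-class contains two elements and their product, then each of its $\mathcal L$-classes contains an idempotent.

**Theorem 4.** *Given a body $\psi$ such that neither $\psi$ nor $\neg\psi$ has a gadget, there is a monitor that counts and reports conflicts in time $n^{O(1)}$ per trace.*

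*Proof.* For each $s\in M$, we partition the words of length $n$ and value $s$ into polynomially many keyed relations with keys computable in polynomial time. We use induction down the $\mathcal J$-order. A concatenation of keyed relations of fixed lengths is keyed, with the tuple of keys as its key.

The case $s=1$ is Lemma 7. Otherwise, let $J$ be the $\mathcal J$-class of $s$. Call a word *high* if its value lies strictly above $J$. Write a word of value $s$ as $xcw'$, where $c$ is a letter and $xc$ is the shortest prefix with value in $J$. Then $x$ is high.

If $w'$ is high, we classify the word by $|x|$, $[x]$, $c$ and $[w']$, and apply induction to $x$ and $w'$.

Otherwise, write $w'=wc'y$, where $c'$ is a letter and $c'y$ is the shortest suffix with value in $J$. We classify the word by $|x|$, $[x]$, $c$, $c'$, $|y|$ and $[y]$. Put $p=[xc]$ and $q=[c'y]$. If $p[w]q$ lies in $J$, it is the unique element that is $\mathcal R$-equivalent to $p$ and $\mathcal L$-equivalent to $q$, namely $s$. So a class consists exactly of the words $xcwc'y$ with the given data and $p[w]q\in J$. Induction applies to $x$ and $y$.

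It remains to show that the condition $p[w]q\in J$ is keyed. If the class is nonempty, there is an idempotent $e$ that is $\mathcal L$-equivalent to $p$. Write $e=t\,q\,t'$, and choose a word $g$ with $[g]=qt'$. Then $[g]$ is $\mathcal R$-equivalent to $q$ and $\mathcal L$-equivalent to $e$. Therefore
$$p[w]q\in J\iff e[wg]\in J\iff e[wg]e=e,$$
and Lemma 7 applies.

Each relation taken from Lemma 7 is recognized by a fixed automaton. As the key of a right word, take its lexicographically least left partner. As the key of a left word, take the key of any of its partners. Dynamic programming finds these keys in linear time. A word without a partner has no key. The induction has constant depth and $O(n^2)$ choices per step, so the relations can be listed in polynomial time.

Thus $V\cap\Gamma^n$ is a disjoint union of $n^{O(1)}$ keyed relations. For each of them and each side, the monitor keeps a trie that maps a key to a counter and to one stored trace. For a new trace, it looks up its keys on the opposite sides and sums the counters. It then inserts the trace. ∎

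By Example 1, Theorem 4 applies to policy (1) and to Boolean combinations of equality and bounded Hamming distance. For policy (2), the negated body has a gadget, so under SETH its conflicts are easy to find but hard to count.

## 6 Conclusion

We have shown that, under SETH, one pattern in the specification decides whether a two-quantifier monitor can substantially improve on scanning its stored traces. For shallow bodies, reporting conflicts takes either time $O(2^{\varepsilon n})$ for every $\varepsilon>0$ or nearly linear time in $N$. For arbitrary bodies, counting them takes either time polynomial in $n$ or nearly linear time in $N$. The algorithms and the PSPACE analysis are unconditional.

We have not classified reporting for bodies with nested until, nor stopping monitors beyond the two families of Corollary 1. The constants in Theorem 3 are very large, and we do not know whether its bound can be made polynomial in $n$.
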